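# Cross–validation that ignores the blur: exact efficiency in deconvolution

Claude

*Autonomous unpublished manuscript*

In inverse problems, cross–validation is commonly applied to the blurred signal, although the unblurred one is wanted. The cost of doing so is determined here for density deconvolution, whenever the characteristic function of the errors has positive, nonincreasing modulus. Let $W$ be the inverse square of this modulus, and $\kappa=\limsup_{s\to\infty} sW(s)/\int_0^sW$. Over square integrable densities which are not band–limited, the worst asymptotic ratio of the risk of the cross–validated spectral cut–off to that of the best cut–off is exactly $\kappa$. If the search is extended to approximate identities with arbitrary monotone Fourier transform, the score has a unique minimum. After a data–driven truncation, the corresponding ratio is exactly $(\kappa+1)^2/4\kappa$. When $W(s)\sim cs^p$, the asymptotic maximal risk of this estimator over Sobolev balls is found in closed form. It attains Pinsker's constant if and only if $p$ does not exceed an explicit threshold.

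## 1. Introduction

Mair (1994) recovers a signal $f$ from noisy observations of $Kf$ by smoothing with an approximate identity and then applying a regularized inverse of $K$. Both steps are tuned by a cross–validation score which measures the error after blurring, that is, on the data scale. In his deconvolution example the score, written in terms of the cut–off frequency, does not involve the error law at all. Generalized cross–validation and predictive risk minimization are used in the same way in other inverse problems.

Least squares cross–validation is asymptotically optimal for the density of the observations (Stone, 1984). The question is how well it serves for $f$. Mair gives numerical evidence, notes that uniqueness of the minimum of his score is unproved, and proposes extending the search to find a best approximate identity.

Earlier answers concern orders of magnitude. Wahba, Wang (1990) and Lukas (1993) compare rates in different norms under power laws. Li, Werner (2020) prove that predictive risk minimization is order optimal over smoothness classes, for mildly ill–posed operators in white noise. Blanchard, Hoffmann, Reiß (2018) transfer bounds for early stopping from the weak to the strong norm under polynomial spectral decay. The elementary comparison of two cut–offs used below is of the same kind as theirs.

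This paper gives exact answers, under the condition on the errors stated in the abstract, with the search confined to frequencies not exceeding the sample size.

- Theorem 3.1 shows that the worst asymptotic oracle ratios are $\kappa$ and $(\kappa+1)^2/4\kappa$. The upper bounds hold for each square integrable density which is not band–limited, without smoothness assumptions. The constants are finite exactly when $W(2s)/W(s)$ is bounded. For double exponential errors they are $5$ and $9/5$.
- Theorem 3.2 gives the exact asymptotic maximal risk over Sobolev balls when $W(s)\sim cs^p$. Below a positive threshold for $p$, ignoring the blur costs nothing in this sense. For double exponential errors and smoothness two, it costs $9.8$ per cent.
- Theorem 3.4 treats Mair's own score with double exponential errors. With probability tending to one it has no minimum at a positive smoothing parameter, and his estimator reduces to the cross–validated cut–off.

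In the direct problem, estimated risk was minimized over monotone filters by Beran, Dümbgen (1998), using isotonic regression, and for densities by Dalelane (2005). Theorem 2.1 adapts that idea. The lower bounds of Theorems 3.1 and 3.2 concern monotone filters selected on the data scale. They do not apply to criteria which use the blur (cf. Comte, Rozenholc, Taupin, 2006), nor to non–monotone blockwise shrinkage, which is efficient in related models (cf. Efromovich, 1998; Cavalier, Tsybakov, 2002).

Section 2 proves the basic inequalities in a general spectral model. Section 3 applies them to deconvolution.

## 2. A general method

Once $K$ is diagonalized and the noise is scaled to unit level, the data have the form
$$y(s)=\theta(s)+Z(s),\qquad 0<s\le N,$$
where $\theta\in L^2(0,\infty)$ is deterministic. Put $m=|\theta|^2$ and $Y=|y|^2$. Assume that $Y$ is bounded and almost everywhere positive. Assume also that, for all $q\ge2$, $L\le N$ and deterministic $g$ with $|g|\le1$,
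$$\sup_s\|Z(s)\|_{L^q}\le C_q,\qquad \Big\|\int_0^L(|Z|^2-1)\Big\|_{L^q}+\Big\|\int_0^LgZ\Big\|_{L^q}\le C_q(1+L)^{3/4}. \tag{2.1}$$
The norms are taken over the probability space.

DEFINITION 2.1 *A filter is a nonincreasing, left continuous function $\psi:(0,\infty)\to[0,1]$. The cut–off at $L$ is the filter $1_L=1_{(0,L]}$. A $k$–weight is a nondecreasing function $U\ge1$ such that $sU(s)\le k\int_0^sU$ for all $s>0$.*

For a weight function $U$, the loss and the risk of a filter are
$$\ell_U(\psi)=\int_0^\infty U|\psi y-\theta|^2,\qquad R_U(\psi)=\int_0^\infty U[(1-\psi)^2m+\psi^2].$$
The data scale is $U=1$. The error in $f$ is obtained when $U$ is the inverse square of the spectrum of $K$. The cross–validation score on the data scale is
$$M(\psi)=\int_0^N[\psi^2Y-2\psi(Y-1)]. \tag{2.2}$$

Let $H(s)=\int_0^s(Y-1)$. Let $\bar H$ be its least nondecreasing concave majorant on $[0,N]$, and $\hat v$ the left derivative of $\bar H$.

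THEOREM 2.1 *Among filters vanishing beyond $N$, the score has the unique minimizer $\hat\psi=\hat v/(1+\hat v)$.*

PROOF. Put $D=\bar H-H\ge0$. Then
$$M(\psi)-M(\hat\psi)=\int_0^N(\psi-\hat\psi)^2Y+2\int_0^N(\psi-\hat\psi)(1-\hat\psi)D'.$$
The function $\hat\psi$ is constant on each component of $\{D>0\}$, and vanishes on a component containing $N$. Also $D(0)=0$, and $D'=0$ almost everywhere on $\{D=0\}$. Hence
$$\int_0^N\hat\psi(1-\hat\psi)D'=0,\qquad \int_0^s(1-\hat\psi)D'=(1-\hat\psi(s))D(s)\ge0.$$
Since $\psi$ is a mixture of cut–offs, $M(\psi)-M(\hat\psi)\ge\int(\psi-\hat\psi)^2Y$. ∎

The filter $\hat\psi$ may have a long, low tail, which $K^{-1}$ would amplify. As in Mair's method, it is therefore followed by a cut–off.

DEFINITION 2.2 *Let $\alpha(s)=(1+s)^{-1/16}$ and $\hat T=\sup\{s\le N:\hat v(s)\ge\alpha(s)\}$, with $\sup\emptyset=0$. Put $\psi^*=\hat\psi\,1_{\hat T}$. For a given $\tau\in[1/2,1]$, let $\hat L$ be any measurable maximizer of $H(L)-\tau L$ on $[0,N]$.*

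For $\tau=1$, $\hat L$ minimizes (2.2) among cut–offs. Neither $\psi^*$ nor $\hat L$ depends on $U$. Since $\alpha$ is positive and strictly decreasing, $\hat T$ cannot lie in $\{D>0\}$. Thus $H(\hat T)=\bar H(\hat T)$.

The following constants, defined for $p,\nu>0$, will be needed:
$$b=p+1,\qquad u_*=\Big(\frac p{p+2\nu}\Big)^{1/(2\nu)},\qquad A=pu_*^b,\qquad z_0=1-\frac{\nu(1+A)}{A(b+2\nu)},$$
$$J_0=\frac{2\nu^2}{b(b+\nu)(b+2\nu)},\qquad J=J_0\big(1+A\,(z_0)_+^{2+b/\nu}\big). \tag{2.3}$$

The first lemma is deterministic, and is the source of the constants obtained for $\psi^*$.

LEMMA 2.1 *Let $\mu\ge0$ be a bounded function on $[0,T]$. Let $v$ be the slope of the least concave majorant of $\int_0^s\mu$, and $\psi=v/(1+v)$. Write $\rho_U(\lambda)=\int_0^TU[(1-\lambda)^2\mu+\lambda^2]$.*

*(i) For every $k$–weight $U$ and filter $\lambda$,*
$$\rho_U(\psi)\le\frac{(k+1)^2}{4k}\,\rho_U(\lambda).$$

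*(ii) If $U(s)=\max(s,r)^p$ and $0<r\le\Lambda$, then*
$$\rho_U(\psi)\le\Lambda^{-2\nu}\int_{(r,T]}s^{p+2\nu}\mu+(J+3r/\Lambda)\Lambda^b.$$

PROOF. Call a maximal interval on which the majorant is strictly larger a gap. Outside the gaps, $\mu=v$ almost everywhere. On a gap with left end $l$, $v$ is constant and $\int_l^t\mu\le v(t-l)$, with equality at the right end. Thus, for bounded $g$ which is nonincreasing on each gap,
$$\int g\mu\le\int gv. \tag{2.4}$$
The inequality is reversed if $g$ is nondecreasing on each gap.

The average of a $k$–weight over $[l,t]$ is at least $U(t)/k$. So, in a gap, $\int_l^tU\mu\le U(t)v(t-l)\le kv\int_l^tU$. Hence, for $g\ge0$ which is nonincreasing on each gap,
$$\int Ug\mu\le k\int Ugv. \tag{2.5}$$

(i) Put $k^*=(k+1)^2/4k$ and $g=k^*(1-\lambda)^2-(1-\psi)^2$. This function is nondecreasing on each gap. Apply the reverse of (2.4) to $Ug_+$, and (2.5) to $g_-$. This gives
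$$k^*\rho_U(\lambda)-\rho_U(\psi)\ge\int U\big\{k^*[av(1-\lambda)^2+\lambda^2]-[av(1-\psi)^2+\psi^2]\big\},$$
where $a(s)\in\{1,k\}$. The first bracket is at least $av/(1+av)$, and the second equals $v(a+v)/(1+v)^2$. The integrand is nonnegative because $4(a+v)(1+av)\le(1+a)^2(1+v)^2$.

(ii) By scaling, assume $\Lambda=1$. Put $\delta=1-\psi$. The function $U\delta^2-s^{p+2\nu}1_{s>r}$ is at most $\bar g$, where
$$\bar g(s)=\delta(s)^2\quad(s\le r),\qquad \bar g(s)=\sup_{t\ge s}t^p(\delta(s)^2-t^{2\nu})\quad(s>r).$$
This majorant is nonincreasing on each gap. Since $\mu\ge0$ and $\delta^2v+\psi^2=\psi\le1$, (2.4) gives
$$\rho_U(\psi)-\int_{(r,T]}s^{p+2\nu}\mu\le r+\int_{(r,T]}F(s,\delta(s))\,ds, \tag{2.6}$$
where
$$F(s,z)=\frac{1-z}z\,\sup_{t\ge s}t^p(z^2-t^{2\nu})+s^p(1-z)^2.$$

The function $G(u)=u^p(1-u^{2\nu})$ increases up to $u_*$ and then decreases. Differentiating $F$, and then writing $s=z^{1/\nu}u$, yields
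$$-\partial_zF=z^{p/\nu}\big\{G(\max(u,u_*))-2(1-z)(u_*^p-u^p)_+\big\}.$$
The expression in braces is nondecreasing and at least $-2$ on $[0,u_*]$. It is positive on $[u_*,1)$ and negative beyond $1$. Therefore $\int_0^S(-\partial_zF)\,ds$ is largest either at $S=0$ or at $S=z^{1/\nu}$. Now
$$\int_0^1G(\max(u,u_*))\,du=\frac{2\nu(1+A)}{b(b+2\nu)},\qquad\int_0^{u_*}(u_*^p-u^p)\,du=\frac Ab,$$
and so
$$\int_0^{z^{1/\nu}}(-\partial_zF)\,ds=\frac{2A}b\,z^{b/\nu}(z-z_0). \tag{2.7}$$

For $S\ge r$, it follows that $\int_r^S(-\partial_zF)\,ds$ exceeds the positive part of (2.7) by at most $2r$. (If $r\ge z^{1/\nu}$ the integral is nonpositive.) Next, $F(s,1)=0$, and $\{s:\delta(s)<z\}$ is an initial interval. By Fubini's theorem, the right side of (2.6) is at most
$$3r+\frac{2A}b\int_0^1z^{b/\nu}(z-z_0)_+\,dz=3r+J.\qquad∎$$

To control the noise, let $\|g\|_{BV}$ denote the supremum of $|g|$ plus its total variation.

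LEMMA 2.2 *For $0<\varepsilon<1/2$ there is a random variable $\Xi\ge1$, with all moments bounded in terms of $\varepsilon$ and the $C_q$, such that, simultaneously for all $T\le N$ and all $g\ge0$ on $[0,T]$,*
$$\Big|\int_0^Tg(|Z|^2-1)\Big|\le\Xi\|g\|_{BV}(1+T)^{7/8},$$
$$2\Big|\int_0^Tg\bar\theta Z\Big|\le\varepsilon\int_0^Tgm+\Xi\|g\|_{BV}(1+T)^{7/8}.$$
*The sum of these bounds controls $|\int_0^Tg(Y-1-m)|$.*

PROOF. Let $\theta_1=\theta\,1\{|\theta|\le(1+s)^{1/16}\}$. By (2.1), the integrals of $|Z|^2-1$ and $\bar\theta_1Z$ over $[0,L]$ have $L^q$ norms of order at most $(1+L)^{13/16}$. So do their oscillations over $[L,L+1]\cap[0,N]$. Divide by $(1+L)^{7/8}$ and sum the $q$th powers over integers $L$, with $q>16$. This bounds the moments of both normalized suprema. Integration by parts then inserts $g$.

Where $\theta\ne\theta_1$,
$$2|\theta Z|\le\varepsilon m+4\varepsilon^{-1}|Z|^2\,1\{2|Z|>\varepsilon(1+s)^{1/16}\}.$$
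The integral of the last term over $[0,N]$ has bounded moments, by (2.1) and the inequalities of Minkowski and Markov. ∎

THEOREM 2.2 *Let $U$ be a $k$–weight with $\int Um<\infty$, and let $\varepsilon>0$. The following hold with a random variable $\Delta\ge0$ whose mean is bounded in terms of $U$, $\varepsilon$ and the $C_q$ only, and also of $\nu$ in (d).*

*(a) For $\psi=1_{\hat L}$ and for $\psi=\psi^*$, $\ |\ell_U(\psi)-R_U(\psi)|\le\varepsilon R_U(\psi)+\Delta$.*

*(b) For all $L\le N$, $\ \tau R_U(1_{\hat L})\le(k+\varepsilon)R_U(1_L)+\Delta$.*

*(c) For all filters $\lambda$ vanishing beyond $N$,*
$$R_U(\psi^*)\le\Big(\frac{(k+1)^2}{4k}+\varepsilon\Big)R_U(\lambda)+\Delta.$$

*(d) If $U(s)=\max(s,r)^p$ and $1\le r\le\Lambda\le N$, then*
$$R_U(\psi^*)\le(1+\varepsilon)\Big[\Lambda^{-2\nu}\int_r^\infty s^{p+2\nu}m+(J+3r/\Lambda)\Lambda^b\Big]+\Delta.$$

PROOF. It suffices to treat small $\varepsilon$ and to obtain the bounds with $C\varepsilon^{1/3}$ in place of $\varepsilon$. Below, constants $C$ do not depend on $\varepsilon$. The symbol $\Delta$ denotes varying polynomials in $\Xi$, whose coefficients may depend on $\varepsilon$.

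Put $V(s)=\int_0^sU$. The inequality $sV'\le kV$ shows that $U$ grows at most polynomially. Considering separately $T\ge(\Xi/\varepsilon)^{16}$ and smaller $T$ gives
$$\Xi\,U(T)(1+T)^{15/16}\le C\varepsilon V(T)+\Delta\qquad\text{for all }T. \tag{2.8}$$

*The cut–off.* Let $T=\max(L,\hat L)$. If $\hat L<L$, then $H(L)-H(\hat L)\le L-\hat L$. Since $U(L)(L-\hat L)\le k\int_{\hat L}^LU$, Lemma 2.2 and (2.8) give
$$(1-\varepsilon)\int_{\hat L}^LUm\le k\int_{\hat L}^LU+C\varepsilon V(T)+\Delta.$$
If $\hat L>L$, then $\int_s^{\hat L}(Y-1-\tau)\ge0$ for all $s\le\hat L$. As $U$ is nondecreasing,
$$\tau\int_L^{\hat L}U\le\int_L^{\hat L}U(Y-1)\le(1+\varepsilon)\int_L^{\hat L}Um+C\varepsilon V(T)+\Delta.$$
Since $V(T)\le R_U(1_L)+R_U(1_{\hat L})$, (b) follows. The loss and the risk of $1_{\hat L}$ differ by $\int_0^{\hat L}U(|Z|^2-1)$, so the same estimates prove (a) for this filter.

*Reduction to Lemma 2.1.* On $[0,\hat T]$ let $H^*(s)=\max_{t\le s}H(t)$, and $\mu=(H^*)'\ge0$. Since $H\le H^*\le\bar H$, with equality at $\hat T$, the least concave majorant of $H^*$ on this interval is $\bar H$. So Lemma 2.1, (2.4) and (2.5) apply with $v=\hat v$.

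Lemma 2.2, applied to indicators of intervals, gives $0\le H^*-H\le C\Xi(1+s)^{7/8}$. Consequently, for $g\ge0$,
$$\Big|\int_0^{\hat T}g(\mu-m)\Big|\le\varepsilon\int_0^{\hat T}gm+C\Xi\|g\|_{BV}(1+\hat T)^{7/8}. \tag{2.9}$$

Write $R=R_U(\psi^*)$, $P=\int U\psi^*$ and $e=\Xi U(\hat T)(1+\hat T)^{7/8}$. If $g$ is $U$ times a product of at most two monotone functions with values in $[0,1]$, the last term of (2.9) is at most $Ce$. By the reverse of (2.4), and by (2.9),
$$P=\int_0^{\hat T}U[(1-\hat\psi)^2\hat v+\hat\psi^2]\le\rho_U(\hat\psi)\le2R+Ce.$$
On the other hand, $\hat\psi\ge\alpha(\hat T)/2$ on $(0,\hat T]$. Multiplying (2.8) by $\alpha(\hat T)$ thus gives $e\le C\varepsilon P+\Delta$. Hence
$$e\le C\varepsilon R+\Delta,\qquad P\le CR+\Delta. \tag{2.10}$$

By (2.5), $\int_0^{\hat T}U(1-\hat\psi)\mu\le kP$. Therefore $\int_0^{\hat T}U(1-\hat\psi)m\le CR+\Delta$. Part (a) now follows from Lemma 2.2, (2.10) and the identity
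$$\ell_U(\psi^*)-R=\int_0^{\hat T}U\hat\psi^2(|Z|^2-1)-2\,\mathrm{Re}\int_0^{\hat T}U\hat\psi(1-\hat\psi)\bar\theta Z.$$

*Frequencies beyond $\hat T$.* If $\hat T<S\le N$, then
$$H(S)-H(\hat T)\le\bar H(S)-\bar H(\hat T)\le\int_0^S\alpha\le2(1+S)^{15/16}.$$
By Lemma 2.2 and (2.8), $\int_{\hat T}^SUm\le C\varepsilon V(S)+\Delta$. Together with (2.9) and (2.10), this shows that for every $S\le N$,
$$(1-C\varepsilon)R\le\rho_U(\hat\psi)+\int_{\max(S,\hat T)}^\infty Um+C\varepsilon V(S)+\Delta. \tag{2.11}$$

For (c), take $S=\sup\{s:\lambda(s)>\varepsilon^{1/3}\}$. Then $\varepsilon V(S)\le\varepsilon^{1/3}R_U(\lambda)$, and $m\le(1+C\varepsilon^{1/3})(1-\lambda)^2m$ beyond $S$. Bound $\rho_U(\hat\psi)$ by Lemma 2.1(i), and return from $\mu$ to $m$ by (2.9) and (2.10).

For (d), take $S=\Lambda$. Then $V(S)\le\Lambda^b$, and $U\le\Lambda^{-2\nu}s^{p+2\nu}$ beyond $S$. Let $g=s^{p+2\nu}1_{s>r}$. By the reverse of (2.4), $\int_0^{\hat T}g\mu\ge\alpha(\hat T)\int_0^{\hat T}g$. So (2.8), applied to the weight $\max(s,r)^{p+2\nu}$, bounds the last term of (2.9) by $C\varepsilon\int_0^{\hat T}g\mu+\Delta$. Hence
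$$\int_0^{\hat T}g\mu\le(1+C\varepsilon)\int_0^{\hat T}gm+\Delta.$$
Lemma 2.1(ii) and (2.11) complete the proof. ∎

The unfavourable signals have an empty band followed by a spike. Let $v^\circ\ge0$ be bounded, nonincreasing, left continuous, of bounded support, and constant on some $(0,t_0]$. Put $\psi^\circ=v^\circ/(1+v^\circ)$. Let $\mu^\circ$ be the measure obtained from $v^\circ du$ by moving all the mass of $(0,t_0]$ to the point $t_0$.

LEMMA 2.3 *Consider a sequence of problems with common constants in (2.1). Let $\Lambda\to\infty$, $\Lambda=o(N)$ and $s_0=o(\Lambda)$. Suppose that the measures $m(\Lambda u)1\{\Lambda u>s_0\}du$ converge weakly to $\mu^\circ$. Then $\psi^*(\Lambda u)\to\psi^\circ(u)$ in probability, at each continuity point $u>0$ of $\psi^\circ$.*

PROOF. Let $\rho^\circ(\psi)=\int(1-\psi)^2d\mu^\circ+\int\psi^2$. For any filter, $\rho^\circ(\psi)\ge\int[(1-\psi)^2v^\circ+\psi^2]$, with equality for $\psi^\circ$. The last integrand is minimized only by $\psi^\circ$, which is therefore the unique minimizer of $\rho^\circ$.

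Apply Theorem 2.2(c) with $U=1$. Take $\lambda(\Lambda u)$ equal to $1$ for $u\le\eta$, and to $\psi^\circ(u-\eta)$ otherwise. Since $\eta$ and $\varepsilon$ are arbitrary, $R_1(\psi^*)/\Lambda\le\rho^\circ(\psi^\circ)+o_P(1)$.

Suppose that $\mu_n\to\mu^\circ$ weakly, and that nondecreasing functions $h_n\ge0$ converge to a left continuous $h$ at its continuity points. The sets $\{h>t\}$ are open half–lines, so integration over $t$ gives
$$\liminf\int h_n\,d\mu_n\ge\int h\,d\mu^\circ. \tag{2.12}$$
Now let $\psi_n$ be deterministic filters with $\limsup R_1(\psi_n)/\Lambda\le\rho^\circ(\psi^\circ)$. By (2.12) and Fatou's lemma, every Helly limit of $\psi_n(\Lambda\,\cdot)$ minimizes $\rho^\circ$, and so equals $\psi^\circ$. This implies the assertion in probability. ∎

## 3. Application to deconvolution

Let $X_1,\dots,X_n$ be independent with density $w*f$, where $w$ is a known density and $f\in L^2(\mathbb R)$ an unknown one. Characteristic functions are marked by a tilde. Assume throughout that

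$$|\tilde w|\ \text{is positive and nonincreasing on }[0,\infty). \tag{3.1}$$

Put
$$W=|\tilde w|^{-2},\qquad V(s)=\int_0^sW,\qquad\kappa=\limsup_{s\to\infty}\frac{sW(s)}{V(s)}\in[1,\infty].$$
Then $\kappa<\infty$ exactly when $W$ is a $k$–weight for some $k$, or equivalently when $W(2s)/W(s)$ is bounded. If $W(s)\sim cs^p$, then $\kappa=p+1$.

Let $\phi=\tilde w\tilde f$, and let $\phi_n$ be the empirical characteristic function. For a filter $\psi$, let $\hat f_\psi$ have Fourier transform $\psi(|s|)\phi_n(s)/\tilde w(s)$. Section 2 will be used with
$$y=\sqrt n\,\phi_n,\qquad\theta=\sqrt n\,\phi,\qquad N=n.$$
Then $M(\psi)/\pi n$ is the least squares cross–validation score for the density of the $X_j$, in the form used by Stone (1984). For $\hat L$, either $\tau=1$ or the exact leave–one–out value $\tau=(n-1)/(n+1)$ may be taken. By Plancherel's theorem,
$$\pi n\|\hat f_\psi-f\|^2=\ell_W(\psi),\qquad\pi n\,\mathbb E\|\hat f_\lambda-f\|^2=R_W(\lambda)-\int_0^\infty\lambda^2|\tilde f|^2, \tag{3.2}$$
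the second identity being for deterministic $\lambda$.

LEMMA 3.1 *The assumptions of Section 2 hold, with constants $C_q$ depending only on an upper bound for $\|f\|$.*

PROOF. The function $Y$ is bounded, real analytic and not identically zero. Write $Z=n^{-1/2}\sum e_j$, where $e_j(s)=e^{isX_j}-\phi(s)$. Since $|e_j|\le2$, the moments of $Z(s)$ are bounded.

For $|g|\le1$, the variable $\int_0^Lge_j$ is bounded by $2L$ and has variance at most $L\int_{-L}^L|\phi|\le CL^{3/2}$. For $l,L\le n$, Bernstein's inequality gives
$$\Big\|\sum_{j\le l}\int_0^Lge_j\Big\|_{L^q}\le C_q\sqrt n\,L^{3/4}. \tag{3.3}$$
This is the required bound for $\int gZ$.

Since $\big||e_j|^2-1\big|\le3|\phi|$, the diagonal terms of $\int_0^L|Z|^2$ sum to $L+O(\sqrt L)$. The other terms form the martingale $\frac2n\mathrm{Re}\sum_i\int_0^L\bar e_i\sum_{j<i}e_j$. Apply (3.3) to its $i$th term conditionally on $X_i$. Burkholder's inequality then bounds its $L^q$ norm by $C_qL^{3/4}$. ∎

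Let $\mathcal D$ be the set of densities in $L^2(\mathbb R)$ whose characteristic function has unbounded support.

THEOREM 3.1 *Under (3.1),*
$$\sup_{f\in\mathcal D}\ \limsup_{n\to\infty}\frac{\mathbb E\|\hat f_{1_{\hat L}}-f\|^2}{\inf_L\mathbb E\|\hat f_{1_L}-f\|^2}=\kappa,$$
$$\sup_{f\in\mathcal D}\ \limsup_{n\to\infty}\frac{\mathbb E\|\hat f_{\psi^*}-f\|^2}{\inf_\lambda\mathbb E\|\hat f_\lambda-f\|^2}=\frac{(\kappa+1)^2}{4\kappa}.$$
*The last infimum is over all deterministic filters. Both suprema are infinite if $\kappa=\infty$.*

PROOF. Let $f\in\mathcal D$. For each $S$, every filter has
$$R_W(\lambda)\ge\tfrac14\min\Big(S,\ n\int_S^\infty|\tilde f|^2\Big).$$
Hence both infima of $R_W$, over cut–offs and over filters, tend to infinity. Bounded terms, such as the last one in (3.2), are therefore negligible. Both infima are also $o(n)$. So nearly optimal filters have $\lambda(n)\to0$, and truncating them at $n$ costs a factor $1+o(1)$.

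*Upper bounds.* Let $\kappa<\infty$. For large $r$, $U=\max(W,W(r))$ is a $(\kappa+\varepsilon)$–weight. Moreover,
$$\ell_W\le\ell_U,\qquad R_U(\max(\lambda,1_r))\le R_W(\lambda)+rW(r).$$
Both upper bounds follow from Theorem 2.2(a)–(c).

*Lower bounds.* Let $f_h$ be the density with $\tilde f_h(s)=(1-|s|/h)_+$. Fix $v_0\in(0,1]$, and consider
$$f(x)=\sum_{j\ge1}2^{-j}f_{h_j}(x)\big(1+a_j\cos((r_j+h_j)x)\big),\qquad 0<a_j,h_j\le1.$$
Choose $r_j$ with $r_1\ge3$, $r_j\ge jr_{j-1}$ and $r_jW(r_j)/V(r_j)\to\kappa$. Then $f\in\mathcal D$, and its spectrum beyond $1$ consists of the bands $B_j=[r_j,r_j+2h_j]$. Take $h_j$ so small that $W$ and $V$ vary by a factor at most $1+1/j$ on $B_j$. Finally, choose $a_j$ and increasing integers $n_j\ge jr_j$ successively, so that
$$n_j\int_{B_j}|\phi|^2=v_0r_j,\qquad n_{j-1}\int_{B_j}|\tilde f|^2\le2^{-j}.$$

Let $n=n_j$, and write $\beta_j=r_jW(r_j)$ and $V_j=V(r_j)$. The bands after $B_j$ contribute at most $1$ to $\int Wm$. The cut–off at the right end of $B_j$, and its best constant multiple, show that
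$$\inf_LR_W(1_L)\le(1+o(1))V_j,\qquad\inf_\lambda R_W(\lambda)\le(1+o(1))\frac{\beta_jV_j}{\beta_j+V_j}. \tag{3.4}$$

First let $v_0<1$. Theorem 2.2(b), with $U=1$ and $L=r_{j-1}+2$, gives
$$\hat L\le R_1(1_{\hat L})\le(v_0+o_P(1))r_j.$$
With probability tending to one $B_j$ is thus discarded, and then $\ell_W(1_{\hat L})\ge v_0\beta_j$. The first supremum is at least $v_0\kappa$, for every $v_0<1$.

Next let $v_0=1$. Lemma 2.3 applies with $\Lambda=r_j$, $v^\circ=1_{(0,1]}$ and $t_0=1$. So $\psi^*(r_ju)\to1/2$ in probability for $0<u<1$. By monotonicity, $\psi^*\le1/2+o_P(1)$ on $B_j$. Since $V_j-V(ur_j)\le(1-u)\beta_j$,
$$R_W(\psi^*)\ge(\tfrac14-o_P(1))(\beta_j+V_j).$$
If $\kappa<\infty$, Theorem 2.2(a) and (3.4) give the ratio $(\kappa+1)^2/4\kappa$. If $\kappa=\infty$, note that $\mathbb E\int_{B_j}|Z|^2\le2$. The loss on $B_j$ alone is then at least $(\frac14-o_P(1))\beta_j$, and $\beta_j/V_j\to\infty$. ∎

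The lower bounds on $R_W$ used only asymptotic optimality with respect to $R_1$. They therefore hold for every selector of cut–offs, or of filters, which is asymptotically optimal on the data scale.

The proof also covers a compact operator in Gaussian white noise of level $n^{-1/2}$, with positive singular values $1=\sigma_1\ge\sigma_2\ge\cdots$. Take all functions constant on unit intervals, and replace each band $B_j$ by one coordinate. Theorem 3.1 then holds over square summable signals with infinitely many nonzero coordinates, with $\kappa=\limsup j\sigma_j^{-2}/\sum_{i\le j}\sigma_i^{-2}$.

Now consider regularity assumptions. Let $\mathcal S(\nu,Q)$ be the set of densities with
$$\|f\|_\nu^2=\frac1{2\pi}\int(1+s^2)^\nu|\tilde f(s)|^2ds\le Q.$$
Suppose that $W(s)\sim cs^p$ with $c,p>0$. The bound of Pinsker (1980) takes the form
$$\Pi_n=\min_{\Lambda>0}\Big[Q\Lambda^{-2\nu}+\frac{cJ_0}{\pi n}\Lambda^b\Big]. \tag{3.5}$$
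It is attained asymptotically by the filter $(1-(s/\Lambda)^\nu)_+$, whose choice requires $c$, $p$, $\nu$ and $Q$. The filter $\psi^*$ uses none of these.

THEOREM 3.2 *Assume (3.1) and $W(s)\sim cs^p$, with $c,p>0$. For all $\nu,Q>0$,*
$$\lim_{n\to\infty}\ \Pi_n^{-1}\sup_{f\in\mathcal S(\nu,Q)}\mathbb E\|\hat f_{\psi^*}-f\|^2=\big(1+A\,(z_0)_+^{2+b/\nu}\big)^{2\nu/(b+2\nu)}.$$
*The limit equals one if and only if*
$$p\,(p+1+\nu)\Big(\frac p{p+2\nu}\Big)^{(p+1)/(2\nu)}\le\nu. \tag{3.6}$$

PROOF. The claim is that the maximal risk is equivalent to (3.5) with $J$ in place of $J_0$. Condition (3.6) says that $z_0\le0$.

For large $r$, $W\le(1+\varepsilon)c\max(s,r)^p$ everywhere, and $cs^p\le(1+\varepsilon)W$ beyond $r$. Hence
$$c\int_r^\infty s^{p+2\nu}m\le(1+\varepsilon)\pi nQ\qquad\text{on }\mathcal S(\nu,Q).$$
The minimizing $\Lambda$ has order $n^{1/(b+2\nu)}$. The upper bound follows from Theorem 2.2(a) and (d), uniformly on the ball by Lemma 3.1.

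For the lower bound, fix $z_1$ with $(z_0)_+<z_1<1$, and put
$$\delta^\circ(u)=\min(1,\max(z_1,u^\nu)),\qquad v^\circ=1/\delta^\circ-1,\qquad t_0=u_*z_1^{1/\nu}.$$
Let $\mu^\circ$ and $\psi^\circ$ be as in Lemma 2.3, and $q^\circ=\int u^{p+2\nu}d\mu^\circ$. The supremum in the definition of $F(u,\delta^\circ(u))$ is attained at $t=\max(u,t_0)$, which is where $\mu^\circ$ places the mass coming from $u$. So, by (2.7),
$$\int u^p(1-\psi^\circ)^2d\mu^\circ+\int u^p(\psi^\circ)^2du=q^\circ+\int_0^1F(u,\delta^\circ(u))\,du=q^\circ+J_1,$$
where $J_1=\frac{2A}b\int_{z_1}^1z^{b/\nu}(z-z_0)\,dz$. As $z_1\downarrow(z_0)_+$, $J_1\to J$.

Fix $\eta\in(0,1)$, and define $\Lambda$ by $cq^\circ\Lambda^{b+2\nu}=(1-\eta)\pi nQ$. Approximate $\mu^\circ$ by finitely many atoms $u_i\in[t_0,1]$ of masses $\mu_i$, and consider
$$f(x)=f_h(x)\Big(1+\sum_ia_i\cos(\Lambda u_ix)\Big).$$
Choose $a_i$ so that $m$ has integral $\Lambda\mu_i$ over the band around $\Lambda u_i$. For fixed $h$ and fixed atoms, $a_i^2=O(\Lambda^b/n)\to0$, so $f$ is eventually a density.

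Let $h\to0$ and refine the atoms, both sufficiently slowly with $n$. The resulting densities satisfy $\|f\|_\nu^2\to(1-\eta)Q$ and the hypothesis of Lemma 2.3, with $s_0=1$. That lemma, (2.12) and Theorem 2.2(a) give
$$(1+o(1))\,\mathbb E\|\hat f_{\psi^*}-f\|^2\ge\frac{c\Lambda^b}{\pi n}(q^\circ+J_1)=(1-\eta)Q\Lambda^{-2\nu}+\frac{cJ_1}{\pi n}\Lambda^b.$$
Bound the right side below by its minimum over $\Lambda$, and let $\eta\to0$ and $J_1\to J$. ∎

The left side of (3.6) increases from $0$ to $\infty$ with $p$. Indeed, its logarithmic derivative is positive because $\log(1+2\nu/p)\le2\nu/p$. So (3.6) reads $p\le p_c(\nu)$ for some $p_c(\nu)>0$. Here $p_c(1)=1$, and $p_c(\nu)\to1$ as $\nu\to\infty$. For double exponential errors $p=4$, and the limit in Theorem 3.2 is about $1.056$ for $\nu=1$ and $1.098$ for $\nu=2$.

Under two further assumptions, $\Pi_n$ is a lower bound for all estimators. The proof follows the standard method of Pinsker (1980) and Golubev (1992), and is included for completeness.

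THEOREM 3.3 *In addition to the assumptions of Theorem 3.2, let $\nu>1/2$, and let $\tilde w$ be twice continuously differentiable with $|\tilde w'|+|\tilde w''|\le C|\tilde w|$ for large $s$. Then the minimax risk over $\mathcal S(\nu,Q)$ is equivalent to $\Pi_n$. Hence $\hat f_{\psi^*}$ is asymptotically minimax if and only if (3.6) holds.*

PROOF. Only the lower bound is needed. Fix a small $\eta>0$, and let $\iota=\frac121_{[-1,1]}$. Choose a smooth density $g\in H^\nu$ with $\inf(1+x^2)g(x)>0$, and a real band–limited Schwartz function $\chi$, such that
$$\|\chi-\iota\|\le\eta,\qquad\int\chi^2/g\le1+\eta.$$
Put $g_D(x)=g(x/D)/D$, and define $\chi_D$ likewise. Fix $D\ge1/\eta$ so large that $\|g_D\|_\nu^2\le\eta^2Q$ and $\int\chi_D^2/(w*g_D)\le1+2\eta$. The latter is possible by dominated convergence.

The minimizer $\Lambda$ of (3.5) satisfies
$$Q=\frac{c\Lambda^{b+2\nu}}{\pi n}\int_0^1u^{p+2\nu}(u^{-\nu}-1)\,du,\qquad\Pi_n=\frac{c\Lambda^b}{\pi n}\int_0^1u^p(1-u^\nu)\,du. \tag{3.7}$$
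List as $t_j(x)$ the functions $\sqrt2\cos s_jx$ and $\sqrt2\sin s_jx$ with $s_j\in(\pi/D)\mathbb Z\cap[\eta\Lambda,\Lambda)$. Define $\varphi_j$ by $w*\varphi_j=\chi_Dt_j$. The assumption on $\tilde w$ gives $|\varphi_j(x)|\le C_D\Lambda^{p/2}/(1+x^2)$, and $\int\varphi_j=0$.

The same assumption shows that $\tilde w$ varies by a factor $1+O(1/D)$ over the positive spectrum of $\varphi_j$. After enlarging $D$, it follows that $(2D/W(s_j))^{1/2}\varphi_j$ is within $C\eta$, in $L^2$, of a function $h_j$, where the $h_j$ are orthonormal. They are the phase–shifted $t_j$, restricted to $[-D,D]$ and normalized.

Let $\zeta_j$ be independent copies of a bounded symmetric variable with smooth density, variance one and Fisher information at most $1+\eta$. Put
$$f_\zeta=g_D+\sum_j\gamma_j\zeta_j\varphi_j,\qquad n\gamma_j^2=(1-\sqrt\eta)\big((\Lambda/s_j)^\nu-1\big).$$
Uniformly, $f_\zeta/g_D=1+O(\Lambda^{1/2-\nu})$. So, for large $n$, $f_\zeta$ is a density. By the Riemann–Lebesgue lemma, the sample has Fisher information at most $(1+3\eta)n$ about each $\gamma_j\zeta_j$.

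The van Trees inequality (Gill, Levit, 1995) bounds the Bayes risk for an affine function of slope $a$ from below by $a^2$ divided by the sum of the sample and prior informations. Apply it to each $\langle f_\zeta,h_j\rangle$, with the other coordinates fixed. By Bessel's inequality and (3.7), the Bayes risk for $f_\zeta$ is at least
$$(1-C\eta)\sum_j\frac{W(s_j)}{2D\,(n+\gamma_j^{-2})}\ge(1-C\sqrt\eta)\,\Pi_n.$$

The spectrum of each $\varphi_j$ meets boundedly many others. So $\|f_\zeta-g_D\|_\nu^2$ has variance $O(1/\Lambda)$. By (3.7), its mean is at most $(1+C\eta)(1-\sqrt\eta)Q$. Thus $f_\zeta\in\mathcal S(\nu,Q)$ with probability tending to one. All the $f_\zeta$ lie in an $L^2$ ball of squared radius $O(\Pi_n)$, onto which any estimator may be projected. The exceptional $\zeta$ therefore contribute $o(\Pi_n)$. Let $\eta\to0$. ∎

It remains to consider the two–parameter score (3.11) of Mair (1994). Put $\psi(s)=e^{-\sigma^2s^2/2}$ and $c_n=n/(n-1)$. Up to a positive factor, that score is
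$$S(L,\sigma)=\int_0^L[\psi^4Y-2c_n\psi^3(Y-1)],$$
and his estimator is $\hat f_{\psi1_L}$.

THEOREM 3.4 *Let $\tilde w(s)=1/(1+s^2)$ and $f\in L^2(\mathbb R)$, and minimize $S$ over $0\le L\le n$, $\sigma\ge0$. Except on an event of probability $O(n^{-q})$ for every $q$, all minimizers have $\sigma=0$. Over $\mathcal D$, the worst asymptotic ratio of the risk of the resulting estimator to that of the best cut–off is $5$.*

PROOF. The probability that $\Xi>n^{1/25}$ is $O(n^{-q})$ for every $q$. For $s\le s_1$,
$$|\phi_n(s)-1|\le n^{-1}\sum_j\min(2,s_1|X_j|).$$
So, for a small fixed $s_1>0$, $Y\ge n/4$ on $[0,s_1]$ except with exponentially small probability. Exclude both exceptional events. For large $n$, $S(s_1,0)<0$, so a minimizer exists and has $L>0$.

Suppose that it has $\sigma>0$, and put $l=\min(L,1/\sigma)$. Then, for some $c'>0$,
$$0=\frac{\partial S}{\partial(\sigma^2)}=\int_0^Ls^2\psi^3[(3c_n-2\psi)Y-3c_n]\ge c'n\min(l,s_1)^3-Cl^3.$$
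Hence $l\ge c''n^{1/3}$ for some $c''>0$.

Let $L_1=n^{1/4}$. Since $W(L_1)\ge n$, $\int_{L_1}^\infty m\le C$. By Lemma 2.2, for all $s\le n$,
$$H(s)\le H(L_1)+C\Xi(1+s+L_1)^{7/8}.$$
Now $S(L,\sigma)=\int_0^L\psi^4-\int_0^L(2c_n\psi^3-\psi^4)\,dH$. The function $(2c_n\psi^3-\psi^4)1_L$ is $2c_n-1$ times a mixture of cut–offs whose mean length is at most $Cl$. Jensen's inequality therefore gives
$$S(L,\sigma)-S(L_1,0)\ge e^{-2}l-L_1-C\Xi\,l^{7/8}>0$$
for large $n$, which is a contradiction.

Finally, $S(L,0)=L-\frac{n+1}{n-1}H(L)$, so the selected frequency is a choice of $\hat L$. On the exceptional events the loss is bounded by a fixed power of $n$. The last assertion follows from Theorem 3.1 with $\kappa=5$. ∎
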